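# Tight Bounds for Halfspaces in Online Factorization, Online Private Range Counting, and Online Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikolov, Tang, and Ullman showed that an $m\times N$ Boolean matrix with shatter function exponent $d$ can be factored online with value at most $O(\log^3 N)$ times the offline bound $m^{1/2-1/(2d)}$. We determine the true loss. For each fixed integer $d\ge2$, and for algorithms that know $m$ and the shatter bound, the optimal worst-case value is
$$\Theta\left(\min\{m,N\}^{\frac12-\frac1{2d}}\cdot\min\{m,\log(2+N/m)\}^{\frac1{2d}}\right).$$
The lower bound uses only halfspace queries on an $N$-point grid, and it extends to all differentially private mechanisms. Suppose that $m^2\le N\le 2^m$, the dataset size $n$ is large, and $\delta$ is small but at least $\max\{N^{-10},2^{-m^{1/5}}\}$. Then the optimal maximum error for $m$ online halfspace queries is $\Theta\big(m^{1/2-1/(2d)}(\log N)^{1/(2d)}\sqrt{\log(1/\delta)}/(\varepsilon n)\big)$, for adaptive and non-adaptive analysts alike. The factor depending on $N$ is not needed offline. We also determine the optimal crossing number of online spanning trees on large grids. Finally, we show that for Boolean matrices the dependence on $N$ can be traded for an exponential dependence on the $\gamma_2$ norm.

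## 1 Introduction

Consider an analyst studying $n$ private records, each with a few numerical attributes. She repeatedly asks what fraction of the records satisfy some linear inequality, and she wants each answer before she states the next question. If all her questions were known at the start, a private mechanism could exploit their geometry and add far less noise than arbitrary questions require [MN12].

Nikolov, Tang, and Ullman [NTU26] showed that this advantage survives online, up to factors polylogarithmic in the number of possible records. These factors grow with the precision of the attributes, whereas the offline error does not. How much must an online mechanism really pay for precision? We answer this question up to constant factors.

Throughout, $d\ge2$ is a fixed integer, and asymptotic notation hides constants that depend on $d$.

### 1.1 Private Range Counting

Let the data universe be the grid $U=\{0,\dots,\Delta-1\}^d$, of size $N=\Delta^d$. A *halfspace query* is the indicator $q:U\to\{0,1\}$ of a halfspace. Its value on a dataset $x\in U^n$ is $q(x)=\frac1n\sum_i q(x_i)$. Ignoring privacy parameters and logarithms, $m$ such queries can be answered with error $m^{1/2-1/(2d)}/n$. This is known offline [MN12], online for non-adaptive analysts [NTU26], and online for adaptive analysts [NT26].

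Bun, Steinke, and Ullman [BSU17] began the study of separations between these models. The lower bound closest to ours is due to Nikolov and Tang [NT26]. They show that, on large datasets, the $\log N$ threshold queries of a binary search force error $\Omega(\sqrt{\log N}/(\varepsilon n))$. As a bound for $m$ halfspace queries, this stays below the offline error until $\log N$ reaches $m^{1-1/d}$. We show that there is a loss already on grids of polynomial size, and we find its exact order.

**Theorem 1.1.** *There are constants $C,\delta_0>0$, depending only on $d$, such that the following holds. Let $m\ge C$, $m^2\le N\le2^m$, $0<\varepsilon\le1$,*
$$\max\{N^{-10},2^{-m^{1/5}}\}\le\delta\le\min\{\delta_0,\varepsilon^2\},\qquad n\ge CN\log(1/\delta)/\varepsilon .$$
*The least maximum error that an $(\varepsilon,\delta)$-differentially private mechanism can guarantee, with probability $2/3$, on $m$ online halfspace queries over $U$ is*
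$$\Theta\left(\frac{m^{\frac12-\frac1{2d}}\,(\log N)^{\frac1{2d}}\sqrt{\log(1/\delta)}}{\varepsilon n}\right).$$
*The lower bound holds for non-adaptive analysts. The upper bound holds for adaptive analysts, with probability $1$.*

Offline, the factor $(\log N)^{1/(2d)}$ can be removed (Remark 3.3), so the theorem separates the two models. We do not determine the optimal error for small datasets.

### 1.2 Online Spanning Trees

The *crossing number* of a tree on points in $\mathbb R^d$ is the maximum, over halfspaces, of the number of edges with exactly one endpoint in the halfspace. Chazelle and Welzl [CW89] proved that any $m$ points have a spanning tree with crossing number $O(m^{1-1/d})$. In the online problem, each point after the first must be joined permanently, when it arrives, to an earlier point.

**Theorem 1.2.** *Let $2\le m\le\Delta\le2^m$, with $m$ and $\Delta$ known to the algorithm. The optimal worst-case crossing number of an online spanning tree on $m$ points from $\{0,\dots,\Delta-1\}^d$ is $\Theta(m^{1-1/d}(\log\Delta)^{1/d})$.*

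### 1.3 Online Factorization

Both theorems come from the row arrival model of [NTU26]. The rows $q_1,\dots,q_m$ of an $m\times N$ matrix $Q$ arrive in order. The algorithm holds a matrix $R$ whose columns must always have $\ell_2$ norm at most $1$. After seeing $q_t$, it may append rows to $R$, and it must then output a vector $\ell_t$ with $\ell_tR=q_t$. Its *value* is $\max_t\|\ell_t\|_2$. The best value achievable with $Q$ known in advance is the factorization norm $\gamma_2(Q)$.

#### 1.3.1 Main Results

A Boolean matrix has *shatter function exponent $d$* if, for every $s\ge1$, its restriction to any $s$ columns has at most $As^d$ distinct rows. Here $A\ge2$ is a constant, on which hidden constants may also depend. Matrices of halfspace queries satisfy this condition with $A=2$.

For such matrices $\gamma_2(Q)=O(\min\{m,N\}^{1/2-1/(2d)})$ [MN12]. The online value obtained in [NTU26] is
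$$O\left(\min\left\{m^{\frac12-\frac1{2d}}\log^3N,\ N^{\frac12-\frac1{2d}}\log^{1/d}N\right\}\right).\tag{1}$$
To state the optimal bound, define
$$\lambda=\min\{m,\log(2+N/m)\},\qquad \Gamma=\Gamma(m,N)=\min\{m,N\}^{\frac12-\frac1{2d}}\,\lambda^{\frac1{2d}}.$$

**Theorem 1.3.** *There is a deterministic online algorithm which, given $m,N,A,d$, achieves value $O(\Gamma)$ on every $m\times N$ Boolean matrix with shatter function exponent $d$. Conversely, let $N=\Delta^d$. Every online algorithm, even a randomized one, has expected value $\Omega(\Gamma)$ on some fixed sequence of $m$ halfspace queries over $\{0,\dots,\Delta-1\}^d$.*

Padding with zero columns extends the lower bound to Boolean matrices with any number of columns. Thus the second logarithm in (1) can be removed. The exponent of the first can be lowered from $3$ to $1/(2d)$, and no further.

When $N$ is unrestricted, $\Gamma$ reaches the trivial value $\sqrt m$. So a bounded shatter function gives no useful guarantee that is independent of the universe. In Appendix A we show that a bounded $\gamma_2$ norm does.

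**Theorem 1.4.** *Given $m$ and $\gamma\ge1$, a deterministic online algorithm achieves value $2^{O(\gamma)}\log^3(2m)$ on every $m\times N$ Boolean matrix with $\gamma_2(Q)\le\gamma$, however large $N$ is.*

The binary search instances of [NT26] have $\gamma_2(Q)=O(\log m)$ and force value $\Omega(\sqrt m)$. Hence $2^{O(\gamma)}$ cannot be replaced by $2^{o(\gamma)}$. Rescaling those instances shows that no function of $\gamma$ would suffice for real matrices.

#### 1.3.2 Techniques

**Lower bounds.** A natural plan is to ask a hard offline workload, zoom in on points that it fails to distinguish, and repeat. Each repetition shrinks the universe by a polynomial factor in $m$, so on a polynomial grid this gains only a constant.

We instead shrink the universe by a factor of two per stage. Consecutive workloads then overlap heavily, and we must show that their costs still add. Each stage asks about $k^d$ halfspaces whose boundaries lie in a horizontal slab. A Fourier argument shows that the stage has cost $k^{d-1}$ on one particular bit of the vertical coordinate. The next stage moves to a random half of the slab and charges the next bit. After $J$ stages we have used $Jk^d$ queries and forced value $\sqrt{Jk^{d-1}}$.

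We add up the stages with the parallelogram identity, as Nikolov and Tang do for binary search [NT26, Lemma 4.4]. The cost of a single stage is the factorization analogue of Alexander's discrepancy bound [Ale90], and Fourier proofs of such bounds are classical [BC87]. For privacy we turn the same certificate into a tracing attack in the style of [BUV14]. The attack uses a nearly shift-invariant random dataset, as in [BDKT12], and group privacy to obtain the dependence on $\delta$, as in [SU16].

**Upper bounds.** We keep the layered nets of [NTU26], but replace their insertion and deletion reductions by the reweighting method of [Wel88, CW89]. Weights only increase, so rows that were once separated stay separated, and the nets remain valid packings. Each layer has its own learning rate and its own weight threshold, above which a column is handled by the identity matrix. This removes the remaining logarithms. The bounded noise of Dagan and Kur [DK22] then lets us avoid a union bound over the queries.

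## 2 Preliminaries

### 2.1 Notational Conventions

We write $\log$ for the base $2$ logarithm, $a\lesssim b$ for $a=O(b)$, and $\mathrm e(t)=e^{2\pi it}$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ denote the operator norm, the Frobenius norm and the entrywise inner product. We use the standard inequality
$$\langle\Phi,LF\rangle\le\|\Phi\|\,\|L\|_F\|F\|_F.\tag{2}$$

### 2.2 Packings and Exponential Sums

**Lemma 2.1** ([Hau95]; see [Mat99, Section 5.3]). *There is a constant $P=P(A,d)\ge1$ with the following property. Let $Q$ have shatter function exponent $d$, let $\mu$ be a probability measure on its columns, and let $0<\rho\le1$. Any set of rows that pairwise differ on measure greater than $\rho$ has size at most $P\rho^{-d}$.*

This is usually stated for the uniform measure. The general case follows by duplicating columns, which preserves the shatter bound.

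**Lemma 2.2** (Large sieve [MV73]). *If the reals $\theta_r$ are pairwise at distance at least $\rho$ modulo $1$, then the matrix $(\mathrm e(\theta_rz))_{r,\,0\le z<k}$ has squared operator norm at most $k+1/\rho$.*

### 2.3 Private Interactive Data Analysis

A non-adaptive analyst fixes her queries before the interaction, while an adaptive one may use earlier answers. A mechanism is *$(\varepsilon,\delta)$-differentially private* if, for every analyst, every set $S$ of transcripts, and all datasets $x,x'$ differing in one record,
$$\Pr\nolimits_x[S]\le e^\varepsilon\Pr\nolimits_{x'}[S]+\delta.$$
For datasets differing in $g$ records, the same inequality then holds with parameters $(g\varepsilon,ge^{g\varepsilon}\delta)$. A mechanism is *$(\alpha,\beta)$-accurate* if, for every dataset and analyst, all answers are within $\alpha$ of the truth with probability at least $1-\beta$.

**Lemma 2.3** (A special case of [DK22]). *There is an absolute constant $k_0$ such that the following holds. For $k\ge k_0$, $0<\varepsilon\le1/2$ and $e^{-\sqrt k}\le\delta\le1/2$, there is a noise distribution with magnitude always $O(\sqrt{k\log(1/\delta)}/\varepsilon)$, such that adding independent samples to $k$ adaptively chosen queries of sensitivity $1$ is $(\varepsilon,\delta)$-differentially private.*

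**Lemma 2.4** ([Lyu22, VZ23]). *Arbitrarily interleaved interaction with independent $(\varepsilon_j,\delta_j)$-differentially private interactive mechanisms is $(\sum_j\varepsilon_j,\sum_j\delta_j)$-differentially private.*

## 3 An Online Factorization Algorithm and Applications

The upper bounds in Theorems 1.1–1.3 all follow from one decomposition.

### 3.1 Online Decomposition with Reweighted Nets

**Lemma 3.1.** *Let $Q$ be an $m\times N$ Boolean matrix with shatter function exponent $d$. Given $m,N,A,d$, a deterministic online algorithm creates at each time $t$ a vector $e_t\in\{0,\pm1\}^N$ with a positive integer height $O(\log(2m))$. It writes $q_t=f_t+\sum_{i\in P_t}e_i$, with $P_t\subseteq\{1,\dots,t\}$, so that:*

1. *the vectors $e_i$ with $i\in P_t$ have distinct heights;*
2. *each column is in the support of at most $\kappa_j=O(\Gamma^2/j^8)$ vectors of height $j$;*
3. *$\|f_t\|_2\lesssim\Gamma$.*

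*If $N\ge m^2$, we can also ensure that $f_t=0$ and that $e_t=q_t-p$, where $p$ is zero or an earlier row.*

*Proof.* If $\lambda=m$, then $\Gamma^2=m$, and we take $e_t=q_t$ with height $1$. Assume from now on that $\lambda<m$.

Let $h\ge0$ be an integer to be chosen, and set
$$s=2^{(d-1)h},\qquad c=\Big(4^dP\sum_{j\ge1}j^92^{-j}\Big)^{-1},\qquad \eta_j=\frac{cj^9}{s}\quad(1\le j\le h+1).$$
Since $cj^9\le2^j/16$ and $s\ge2^h$, we have $\eta_j\le1$.

Each column $u$ has a weight $w(u)$, initially $1$. The distance between two rows is the current weight of the columns where they differ.

The algorithm runs in phases, and weights carry over between phases. At the start of a phase, let $W$ be the total weight. Make the layers $\mathcal L_1,\dots,\mathcal L_h$ empty, let $\mathcal L_{h+1}$ contain only the zero row, and set
$$\rho_j=2^{j-h}W,\qquad \tau_j=4^j2^{-dh}W.$$
A row $q_t$ is processed as follows.

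> 1. Find the least $j$ such that some $p\in\mathcal L_j$ is within distance $\rho_j$ of $q_t$. Give $q_t$ height $j$ and parent $p$.
> 2. Insert $q_t$ into $\mathcal L_1,\dots,\mathcal L_{j-1}$.
> 3. Write $q_t-p=e_t+e'_t$, where $e'_t$ is the part on the columns with $w(u)\ge\tau_j$. Give $e_t$ height $j$.
> 4. Multiply $w(u)$ by $1+\eta_j$ for every $u$ in the support of $e_t$.

A phase ends once it has created $2^{dh}$ nonzero vectors $e_t$ of height $1$.

We first show by induction that the total weight stays at most $2W$ during a phase. Suppose this holds when $q_t$ arrives. Step 1 succeeds because $\rho_{h+1}=2W$. After Step 2, the members of each $\mathcal L_i$ with $i\le h$ are pairwise more than $\rho_i$ apart, because distances never decrease. Lemma 2.1 gives $|\mathcal L_i|\le P2^{d(h+1-i)}$.

Every row of height $j\ge2$ enters $\mathcal L_{j-1}$. So the phase has created at most $P2^{d(h+2-j)}$ nonzero vectors of height $j$, and the stopping rule gives the same bound for $j=1$. Each such vector adds at most $\eta_j\rho_j$ to the total weight. The increase through Step 4 is therefore at most
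$$\sum_jP2^{d(h+2-j)}\eta_j\rho_j=4^dPcW\sum_jj^92^{-(d-1)j}\le W,$$
which completes the induction.

A row in $\mathcal L_j$, other than the root, has height greater than $j$. Heights thus increase strictly along the path from $q_t$ to the root. Let $P_t$ index the non-root rows on this path, and let $f_t=\sum_{i\in P_t}e'_i$. This gives the decomposition and property 1. A vector $e'_i$ of height $j$ has at most $\rho_j/\tau_j=2^{-j}s$ nonzero entries, so $\|f_t\|_2\lesssim\sqrt s$.

Let $T$ be the number of phases, and let $\Lambda=T+\max\{0,\log(N/2^{dh})\}$. The total weight never exceeds $2^TN$, so always $\tau_j\le2^{2j+\Lambda}$. Suppose a column is in the support of $\kappa\ge1$ vectors of height $j$. Just before the last of them, its weight was below $\tau_j$ and at least $(1+\eta_j)^{\kappa-1}\ge2^{\eta_j(\kappa-1)}$. Hence
$$\kappa\le1+\frac{2j+\Lambda}{\eta_j}\lesssim\frac{\Lambda s}{j^8}.$$
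For properties 2 and 3 it remains to choose $h$ with $\Lambda s\lesssim\Gamma^2$.

- If $m\le N$, take the least $h$ with $2^{dh}\ge m/\lambda$. Then $T\le\lceil\lambda\rceil$ and $\log(N/2^{dh})\le2\lambda$, so $\Lambda s\lesssim\lambda(m/\lambda)^{1-1/d}=\Gamma^2$.
- If $m>N$, take the least $h$ with $2^{dh}\ge4N$. Then $\tau_1\le1$ in the first phase. All vectors $e_t$ of height $1$ vanish, so this phase never ends. Thus $\Lambda=1$ and $s\lesssim N^{1-1/d}\le\Gamma^2$.

Finally, if $N\ge m^2$, run the algorithm with all $\tau_j=\infty$. Then $f_t=0$, and the bound on the total weight is unchanged. Using $w(u)\le2^TN$ in place of the threshold gives $\kappa\le(T+\log N)/\eta_j$. This suffices because now $\log N\le2\lambda$. ∎

*Proof of the upper bound in Theorem 1.3.* Start with $R=I/\sqrt2$. When $e_t$ is created with height $j$, append the row $e_t/(2j\sqrt{\kappa_j})$. Each column has squared norm at most $\frac12+\sum_j\frac1{4j^2}<1$. The decomposition of $q_t$ gives $\ell_t$ with
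$$\|\ell_t\|_2^2\le2\|f_t\|_2^2+4\sum_jj^2\kappa_j\lesssim\Gamma^2.\qquad∎$$

### 3.2 Application: Online Private Range Counting

**Lemma 3.2.** *Let $N\ge m^2$, $0<\varepsilon\le1$, and $2^{-m^{1/5}}\le\delta\le1/2$. There is an $(\varepsilon,\delta)$-differentially private mechanism for $m$ adaptive halfspace queries whose maximum error is always $O(\Gamma\sqrt{\log(1/\delta)}/(\varepsilon n))$.*

*Proof.* Use Lemma 3.1 with $f_t=0$, and put $\varepsilon_j=\varepsilon/(2j^2)$ and $\delta_j=\delta/(2j^2)$. For the possible heights $j=O(\log(2m))$,
$$\Gamma^2/j^8\gtrsim\sqrt m/\log^8(2m)\gtrsim m^{2/5}\gtrsim\ln^2(1/\delta_j).$$
We can therefore choose integers $k_j\lesssim\Gamma^2/j^8$ with $k_j\ge\max\{2\kappa_j,k_0,\ln^2(1/\delta_j)\}$.

When $e_t$ is created with height $j$, compute $\sum_ie_t(x_i)$, which has sensitivity at most $2$. Add twice a sample of the noise from Lemma 2.3 with parameters $(k_j,\varepsilon_j,\delta_j)$. Answer $q_t$ by summing the noisy values indexed by $P_t$ and dividing by $n$. By property 1, the error is at most a constant times
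$$\frac1n\sum_j\frac{\sqrt{k_j\log(1/\delta_j)}}{\varepsilon_j}\lesssim\frac\Gamma{\varepsilon n}\sum_j\frac{\sqrt{\log(2j^2/\delta)}}{j^2}\lesssim\frac{\Gamma\sqrt{\log(1/\delta)}}{\varepsilon n}.$$

For privacy, fix two datasets that differ by replacing a record $u$ with $u'$. A simulator that knows this pair can itself produce the noisy value of any $e_t$ vanishing on both $u$ and $u'$. It sends the other vectors of height $j$, at most $2\kappa_j$ of them, to one instance of the mechanism in Lemma 2.3. Lemma 2.4 finishes the proof. ∎

**Remark 3.3.** Offline, any even number $r$ of rows can be matched so that each column distinguishes $O(r^{1-1/d})$ pairs [CW89; Mat99, Section 5.4]. In round $j$, match the remaining rows, leaving out at most one. Record the differences as vectors of height $j$, and discard one row of each pair. Record the last surviving row as a vector of its own, with a new height. This gives Lemma 3.1 with $f_t=0$ and with $m^{1-1/d}$ in place of $\Gamma^2$. For the same range of $\varepsilon$ and $\delta$, the proof of Lemma 3.2 then gives offline error $O(m^{1/2-1/(2d)}\sqrt{\log(1/\delta)}/(\varepsilon n))$.

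### 3.3 Application: Online Spanning Trees

*Proof of the upper bound in Theorem 1.2.* Form the incidence matrix whose rows are the arriving points and whose columns are the distinct subsets of the grid cut out by halfspaces. It has between $\Delta^d\ge m^2$ and $2\Delta^{d^2}$ columns. Its shatter function exponent is $d$, because $s$ halfspaces divide $\mathbb R^d$ into $O(s^d)$ classes.

Complement columns so that the first point becomes the zero row, and apply the last part of Lemma 3.1. Join each later point to its parent $p$. The crossing number is at most $\sum_j\kappa_j\lesssim m^{1-1/d}(\log\Delta)^{1/d}$. ∎

## 4 Lower Bounds

We first describe a random sequence of halfspace queries and a certificate for each of its stages. We then derive the lower bounds for factorization, privacy, and spanning trees.

### 4.1 The Hard Sequence

Let $B$ be the least power of two with $B\ge d+1$. Let $J_0\ge2$ be an integer depending only on $d$, to be fixed in Section 4.3.

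**Lemma 4.1.** *If $m$ and $N=\Delta^d$ are large enough in terms of $d$, there are a power of two $k\ge1$ and an integer $J\ge J_0$ with*
$$Jk^d\le m,\qquad Bk2^J\le\Delta,\qquad J\gtrsim\lambda,\qquad Jk^{d-1}\gtrsim\Gamma^2.$$

*Proof.* Put $m'=\min\{m,N\}$, $J=J_0+\lfloor\lambda/(2d)\rfloor$, and $c=1/(B2^{J_0+1})$. Let $k$ be the largest power of two that is at most $\max\{1,c(m'/J)^{1/d}\}$. The last two inequalities are immediate.

Since $2+N/m\le3N/m'$, we have $2^J\le2^{J_0}(3N/m')^{1/(2d)}$. If $k>1$, then $Jk^d\le m$ and $Bk2^J\le3^{1/d}\Delta/2\le\Delta$. If $k=1$, then $J\le J_0+m/4\le m$ and $B2^J=O(\sqrt\Delta)\le\Delta$. ∎

Fix these parameters, and write $X=\{0,\dots,k-1\}^{d-1}$ and $K=|X|=k^{d-1}$. Choose a hidden point $u^*=(z^*,y^*)$ uniformly from the subgrid
$$U_0=X\times\{0,\dots,Bk2^J-1\}.$$
For $j=1,\dots,J$, let $\nu_j=2^{J-j+1}$. Let $I_j=[y_j,y_j+Bk\nu_j)$ be the dyadic interval of length $Bk\nu_j$ that contains $y^*$.

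Stage $j$ asks the $kK$ halfspace queries
$$q_{a,b}(z,y)=\mathbf 1\left[y+\tfrac12<y_j+\nu_j\theta_{a,b}(z)\right],\qquad \theta_{a,b}(z)=\frac{a\cdot z}{k}+b+\beta,$$
for $a\in X$ and $b\in\{0,\dots,k-1\}$. We choose $\beta\in\{0,\frac12\}$ so that $a\cdot z/k+\beta$ has fractional part in $(\frac14,\frac34]$ for at least half of the pairs $(a,z)\in X^2$. This is possible because each pair has the property for exactly one choice. Note that $0\le\theta_{a,b}(z)<dk\le Bk-1$ for $z\in X$. After stage $J$, pad the sequence to length $m$ with empty queries.

The *cells* of stage $j$ are the $BkK$ sets
$$C_{z,c}=\{(z,y)\in U_0:\ y_j+c\nu_j\le y<y_j+(c+1)\nu_j\},\qquad z\in X,\quad 0\le c<Bk.$$
Each cell has a lower and an upper half. Let $C_j$ be the cell containing $u^*$. We will use three facts:

- The interval $I_j$ determines all queries up to the end of stage $j$.
- Given $I_j$, the cell $C_j$ is uniform among the cells. Given $C_j$, the point $u^*$ is uniform in $C_j$.
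- For $j<J$, the half of $C_j$ containing $u^*$ is $C_{j+1}$.

We define two matrices, with rows indexed by the queries of stage $j$ and columns indexed by its cells. The entry $D_j[q,C]\in[0,1]$ is the mean of $q$ on the lower half of $C$ minus its mean on the upper half. The certificate is
$$\Phi[q_{a,b},C_{z,c}]=\phi\left(\theta_{a,b}(z)-c-\tfrac12\right),\qquad\phi(t)=8\int_{1/8}^{1/4}\cos(2\pi\xi t)\,d\xi.$$

**Lemma 4.2.** *The following hold in every stage $j$, where sums over $q$ range over the queries of that stage.*

1. *$\|\Phi\|\le8\cdot3^{d-1}\sqrt K$.*
2. *The numbers $\psi_j(C)=\sum_q\Phi[q,C]D_j[q,C]$ lie in $[0,K]$, and $\sum_C\psi_j(C)=\langle\Phi,D_j\rangle\ge kK^2/8$.*
3. *On each cell $C$, the function $G_j(u)=\sum_q\Phi[q,C]q(u)$ is non-increasing in $y$ and satisfies $|G_j|\le3K$.*

*Proof.* For real vectors $v,w$, let $\hat v_a(\xi)=\sum_bv_{a,b}\mathrm e(\xi b)$ and $\hat w_z(\xi)=\sum_cw_{z,c}\mathrm e(\xi c)$. Then
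$$|v^T\Phi w|\le8\int_{1/8}^{1/4}\Big|\sum_{a,z\in X}\hat v_a(\xi)\,\mathrm e(\xi a\cdot z/k)\,\overline{\hat w_z(\xi)}\Big|\,d\xi.$$
For $\xi\in[\frac18,\frac14]$, the numbers $\xi r/k$ with $0\le r<k$ are $1/(8k)$-separated modulo $1$. By Lemma 2.2, the $k\times k$ matrix $(\mathrm e(\xi rz/k))_{r,z}$ has norm at most $3\sqrt k$. The matrix inside the integral is its $(d-1)$-fold tensor power. Cauchy–Schwarz and Parseval's identity now give the first claim.

If $q_{a,b}$ is not constant on $C_{z,c}$, then $\theta_{a,b}(z)\in(c,c+1)$. In that case the corresponding entry of $\Phi$ lies in $[\frac12,1]$, because every cosine in the integral is at least $\cos(\pi/4)$. For a given cell and a given $a$, this happens for at most one $b$. Hence $0\le\psi_j\le K$. Since each query is non-increasing in $y$, it also follows that $G_j$ is non-increasing on each cell.

Suppose that $\theta_{a,b}(z)-c\in(\frac14,\frac12]$. Then the query contains at least half of the lower half of $C_{z,c}$ and none of the upper half. If instead $\theta_{a,b}(z)-c\in(\frac12,\frac34]$, it contains all of the lower half and at most half of the upper half. In both cases the entry of $D_j$ is at least $\frac12$. By the choice of $\beta$ there are at least $kK^2/2$ such entries, so $\langle\Phi,D_j\rangle\ge kK^2/8$.

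Finally, for fixed $u$ and $a$, the values of $b$ with $q_{a,b}(u)=1$ form an interval of integers. Summing a geometric series shows that the sum of $\phi(t+b)$ over any such interval has absolute value at most $1/\sin(\pi/8)<3$. Summing over $a$ gives $|G_j|\le3K$. ∎

### 4.2 Online Factorization

*Proof of the lower bound in Theorem 1.3.* If $m$ or $N$ is bounded, then $\Gamma=O(1)$, and any nonempty query forces value at least $1$. Otherwise use the sequence above. Let $V$ be the algorithm's value, a random variable depending on $u^*$ and on the algorithm's coins.

Let $R_j$ be the right matrix after stage $j$. For a cell $C$ of that stage, let $\mu^+(C)$ and $\mu^-(C)$ be the means of the columns of $R_j$ over its lower and upper halves. Let $F_j$ be the matrix with columns $\mu^+(C)-\mu^-(C)$. Let $L_j$ consist of the $kK$ left vectors output in stage $j$, padded with zeros.

Then $L_jF_j=D_j$. By (2) and Lemma 4.2,
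$$kK^2/8\le\|\Phi\|\,\|L_j\|_F\|F_j\|_F\lesssim\sqrt K\cdot V\sqrt{kK}\cdot\|F_j\|_F.$$
So $\|F_j\|_F^2/(BkK)\gtrsim K/V^2$.

Let $\mu_j$ be the mean column of $R_j$ over the half of $C_j$ containing $u^*$, and let $\mu_0=0$. Condition on $C_j$ and on the coins, which fixes $R_j$. By the parallelogram identity, the conditional expectation of $\|\mu_j\|_2^2$ is
$$\Big\|\frac{\mu^+(C_j)+\mu^-(C_j)}2\Big\|_2^2+\frac14\big\|\mu^+(C_j)-\mu^-(C_j)\big\|_2^2.$$
The first vector is the mean column of $R_j$ over $C_j$. For $j>1$ it contains $\mu_{j-1}$ as a subvector, because rows are only appended. Since $C_j$ is uniform given $I_j$,
$$\mathbb E\|\mu_j\|_2^2-\mathbb E\|\mu_{j-1}\|_2^2\ge\frac{\mathbb E\|F_j\|_F^2}{4BkK}\gtrsim K\,\mathbb E[V^{-2}].$$
All columns have norm at most $1$, so summing over $j$ gives $JK\,\mathbb E[V^{-2}]\lesssim1$. By Jensen's inequality, $\mathbb EV\gtrsim\sqrt{JK}\gtrsim\Gamma$. The same bound then holds for some fixed $u^*$. ∎

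### 4.3 Online Private Range Counting

**Theorem 4.3.** *There are constants $C,\delta_0>0$, depending only on $d$, such that the following holds. Let $m,N\ge C$ with $N=\Delta^d$. Let $0<\varepsilon\le1$, $0<\delta\le\min\{\delta_0,\varepsilon^2\}$, and $n\ge CN\log(1/\delta)/\varepsilon$. Suppose a mechanism is $(\varepsilon,\delta)$-differentially private and $(\alpha,\frac13)$-accurate for $m$ online halfspace queries from non-adaptive analysts. Then*
$$\alpha\gtrsim\frac{\Gamma\sqrt{\min\{\log(1/\delta),\lambda\}}}{\varepsilon n}.$$

*Proof.* We build a score that detects $g$ extra copies of the hidden point. We may assume $\alpha>0$. Set
$$M=1000B,\qquad\delta_0=M^{-8},\qquad T=\min\{\tfrac18\ln(1/\delta),\,J/J_0\},\qquad g=\lceil T/\varepsilon\rceil.$$
Then $T\ge1$ and $g\varepsilon\le2T$.

**Datasets.** Every query in our sequence vanishes on the point $o=(0,Bk2^J-1)$. Reserve $(M+1)g$ positions of the dataset for each $u\in U_0$; the assumption on $n$ leaves enough room. A histogram $H\in\{0,\dots,(M+1)g\}^{U_0}$ represents the dataset with $u$ in the first $H_u$ positions reserved for $u$, and with $o$ everywhere else. The true answer to $q$ is then $q\cdot H/n$.

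Draw the entries of $H$ uniformly from $\{0,\dots,Mg-1\}$, independently of each other and of $u^*$.

**The score.** Let $\sigma_j=1$ if $u^*$ is in the lower half of $C_j$, and let $\sigma_j=-1$ otherwise. Write $[\,\cdot\,]_\tau$ for clipping to $[-\tau,\tau]$, where
$$\tau=5\|\Phi\|\alpha n+3gK.$$
Given answers $\hat a_q$ and a reference vector $H'$, the score is
$$\sum_{j=1}^J\sigma_j\Big[\sum_{q\text{ in stage }j}\Phi[q,C_j]\,(n\hat a_q-q\cdot H')\Big]_\tau.$$
We compare three experiments, where $\mathbf 1_{u^*}$ is the indicator vector of $u^*$.

| Score | Input to the mechanism | Reference $H'$ |
|---|---|---|
| $Z_0$ | $H$ | $H$ |
| $Z_1$ | $H+g\mathbf 1_{u^*}$ | $H$ |
| $Z_2$ | $H$ | $H-g\mathbf 1_{u^*}$ |

For fixed $H$ and $u^*$, group privacy relates $Z_1$ to $Z_0$. For fixed $u^*$, the scores $Z_1$ and $Z_2$ are the same randomized function of the input, and their inputs have total variation distance $1/M$. Moreover,
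$$ge^{g\varepsilon}\delta\le2Te^{2T}\delta/\varepsilon\le e^{3T}\sqrt\delta\le\delta^{1/8}\le1/M.$$
Hence, for every $t$,
$$\Pr[Z_2\ge t]\le e^{2T}\Pr[Z_0\ge t]+2/M.\tag{3}$$

Compute $Z_0$ and $Z_2$ from the same run of the mechanism, and let $Y_j=\sum_q\Phi[q,C_j](n\hat a_q-q\cdot H)$. Then
$$Z_0=\sum_j\sigma_j[Y_j]_\tau,\qquad Z_2=\sum_j\sigma_j[Y_j+gG_j(u^*)]_\tau.$$

**The score $Z_0$ is small.** Let $\mathcal F_j$ be generated by $H$, the mechanism's coins, and $C_j$. Because the mechanism is online, $\mathcal F_j$ determines $Y_1,\dots,Y_j$. It also determines $\sigma_1,\dots,\sigma_{j-1}$, while $\sigma_j$ is a uniform sign given $\mathcal F_j$. So $\mathbb EZ_0=0$, and Azuma's inequality gives, for $t>0$,
$$\Pr[Z_0\ge t],\ \Pr[Z_0\le-t]\le\exp\big(-t^2/(2J\tau^2)\big).\tag{4}$$

**The score $Z_2$ is large.** By part 3 of Lemma 4.2, $G_j$ is at least as large on the lower half of $C_j$ as on the upper half. Clipping is monotone, so the $j$-th term of $Z_2$ always has nonnegative expectation given $\mathcal F_j$. If $|Y_j|\le5\|\Phi\|\alpha n$, no clipping occurs, and this expectation equals $g\psi_j(C_j)/2$.

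Let $\mathcal E_j$ be the event that all answers in stage $j$ have error at most $\alpha$. It has probability at least $2/3$ for each fixed $H$ and $u^*$. By part 2 of Lemma 4.2,
$$\mathbb E[\psi_j(C_j)\mathbf 1_{\mathcal E_j}]\ge\frac23\cdot\frac K{8B}=\frac K{12B}.$$
The errors in stage $j$ depend on $u^*$ only through $I_j$. Averaging over the $BkK$ cells therefore gives
$$\mathbb E[Y_j^2\mathbf 1_{\mathcal E_j}]\le\frac{\|\Phi\|^2\,kK(\alpha n)^2}{BkK}.$$
By Markov's inequality, $\mathcal E_j$ and $|Y_j|>5\|\Phi\|\alpha n$ hold together with probability at most $1/(25B)$. Since $\psi_j\le K$,
$$\mathbb EZ_2\ge J\cdot\frac g2\left(\frac K{12B}-\frac K{25B}\right)\ge\frac{gKJ}{48B}.$$

**Comparing the scores.** Put $t=gKJ/(192B)$. The variable $Z_2-Z_0$ has mean at least $4t$, and it is at most $3gKJ=576Bt$. So it is at least $2t$ with probability at least $1/(288B)$. Combining this with (3) and (4),
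$$\frac1{288B}\le2e^{2T}\exp\big(-t^2/(2J\tau^2)\big)+\frac2M.$$
It follows that $t^2/(2J\tau^2)\le2T+\ln(2M)$. Hence
$$\tau\ge c_1gK\sqrt{J/T},$$
where $c_1>0$ depends only on $B$, and in particular not on $J_0$.

Now fix $J_0\ge36/c_1^2$. Since $J/T\ge J_0$, the term $3gK$ is at most $\tau/2$. Thus $\|\Phi\|\alpha n\gtrsim gK\sqrt{J/T}$, and part 1 of Lemma 4.2 gives $\alpha n\gtrsim\sqrt{JKT}/\varepsilon$. By Lemma 4.1, $JK\gtrsim\Gamma^2$ and $T\gtrsim\min\{\log(1/\delta),\lambda\}$, which proves the theorem. ∎

*Proof of Theorem 1.1.* Under its assumptions, $\lambda=\Theta(\log N)$ and $\log(1/\delta)\lesssim\lambda$. The bounds in Lemma 3.2 and Theorem 4.3 therefore match. ∎

### 4.4 Online Spanning Trees

*Proof of the lower bound in Theorem 1.2.* The claim is trivial for bounded $m$. Otherwise take $k$ and $J$ from Lemma 4.1. This time choose $z^*\in[0,1]^{d-1}$ and $y^*\in[0,Bk2^J)$ uniformly and independently, and define $\nu_j,I_j,y_j$ as before.

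In stage $j$, present the $k^d$ grid points $(\nu_ja,\ y_j+\nu_jb)$ with $a\in X$ and $b\in\{1,3,\dots,2k-1\}$. We count the edges crossed by the halfspace $\{p:(z^*,1)\cdot p>y^*\}$.

Condition on $I_j$ and on the algorithm's coins. Consider a point $p$ of stage $j$ and its parent $p'$. All points of earlier stages lie in $2\nu_j\mathbb Z^d$, while the last coordinate of $p$ is an odd multiple of $\nu_j$. Points within a stage are distinct. So $(p-p')/\nu_j$ is a nonzero integer vector, and with probability at least $1/2$ over $z^*$,
$$|(z^*,1)\cdot(p-p')|\ge\nu_j/4.$$
The number $(z^*,1)\cdot p$ lies in $I_j$, at distance at least $\nu_j$ from both ends. Since $y^*$ is uniform in $I_j$, the edge is crossed with probability at least $1/(8Bk)$.

There are $Jk^d-1$ edges. The expected number crossed is therefore $\Omega(Jk^{d-1})=\Omega(m^{1-1/d}(\log\Delta)^{1/d})$. ∎

## A Boolean Matrices with Bounded $\gamma_2$ Norm

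Here we prove Theorem 1.4. Given $\gamma\ge\gamma_2(Q)$, the algorithm of [NTU26, Section 4] achieves value $O(\gamma\log^3(2N))$. We reduce the number of columns online and then apply it.

The new columns are indexed by sets of mistake times, like the experts of [BPS09]. Predictions are made by a vote among earlier witnesses, in the spirit of [AADDF23]. We give the vote harmonic weights, so that many mistakes produce the Hilbert matrix obstruction of [KP70].

*Proof of Theorem 1.4.* Group the columns into classes that agree on all rows seen so far. Each class has a *label*, which is a set of times, and the initial class has label $\emptyset$. When $q_t$ splits a class with label $I$, one part keeps $I$ and the other receives $I\cup\{t\}$. Thus every label, once created, always belongs to exactly one nonempty class, and every prefix of a label is a label.

Let $v_t(I)\in\{\pm1\}$ be the value of $2q_t-1$ on the class labelled $I$ after step $t$. At step $t$, process the classes in order of increasing label size. Suppose the class with label $\{t_1<\dots<t_{i-1}\}$ splits, and write $I_j=\{t_1,\dots,t_{j-1}\}$. The part that keeps the label is the one where $2q_t-1$ equals the sign of
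$$\sum_{j<i}\frac{v_t(I_j)}{i-j},$$
with ties broken toward $+1$.

We claim that every label has size at most $\bar k=e^{1+\pi(2\gamma+1)}$. Take a label $\{t_1<\dots<t_k\}$. For $j\le k$, let $u_j$ be a column whose final label is $I_j$. Let $s_i$ be the value of $2q_{t_i}-1$ on the part that received label $I_{i+1}$ at time $t_i$. Define the $k\times k$ matrix
$$S_{ij}=s_i\,(2q_{t_i}(u_j)-1).$$
Then $S_{ij}=1$ for $j>i$, and the voting rule gives $\sum_{j<i}S_{ij}/(i-j)\le0$. Hence
$$\sum_{i\ne j}\frac{S_{ij}}{j-i}\ge\sum_{i<j}\frac1{j-i}\ge k(\ln k-1).$$
By Hilbert's inequality, the matrix with zero diagonal and off-diagonal entries $1/(j-i)$ has norm at most $\pi$. By (2), the left side is therefore at most $\pi k\gamma_2(S)\le\pi k(2\gamma+1)$. This proves the claim.

Now build a matrix $Q'$ online, with one column for each $I\subseteq\{1,\dots,m\}$ of size at most $\bar k$. Its entry at time $t$ is the value of $q_t$ on the class whose label, after step $t$, is the longest prefix of $I$ in use. For fixed $I$ these classes are nested and nonempty, so each column of $Q'$ is a column of $Q$. Conversely, each column of $Q$ equals the column of $Q'$ indexed by its final label.

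So $\gamma_2(Q')\le\gamma$, and $Q'$ has at most $(m+1)^{\bar k}$ columns. The algorithm of [NTU26] factors it online, with left vectors $\ell_t$ of norm $2^{O(\gamma)}\log^3(2m)$.

It remains to transfer this factorization to $Q$; compare [NT26, Proposition 3.2]. Apply Gram–Schmidt to $\ell_1,\ell_2,\dots$, padded with zeros. Whenever it produces a new unit vector $o=\sum_{i\le t}c_i\ell_i$, append the row $\sum_{i\le t}c_iq_i$ to the right matrix for $Q$.

Fix a column $u$ of $Q$, and let $r$ be the final right vector of its copy in $Q'$. The appended entry in column $u$ is $\langle o,r\rangle$, so by Bessel's inequality the column has norm at most $1$. The coefficients $\langle\ell_t,o\rangle$ reconstruct $q_t$ from the rows appended by time $t$, and they have norm $\|\ell_t\|_2$. ∎
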